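# How Often Must Exploration Be Rescheduled? Tight Bounds for Best-of-Both-Worlds Learning with General Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

With a general feedback graph, a best-of-both-worlds learner must keep paying for observations after it has found a good arm. Kong, Zhou and Li (2022) buy these observations on a schedule that changes only when an arm is eliminated or the algorithm switches to an adversarial method. Later algorithms reach $O(\log T)$ stochastic regret by adjusting their exploration continually. We determine what is possible with $m$ changes of schedule. On every weakly observable graph, subject to $O(T^{2/3})$ adversarial regret, the optimal coefficient of $1/\Delta^2$ in the stochastic regret has order $T^{2/3}$ for $m=0$, $T^{1/3}$ for $m=1$, $\log^2T$ for $m=2$, and $\log T\cdot\log(2+\log T/m)$ for $m\ge3$. Here $T$ is the horizon and $\Delta$ is the minimum gap. Thus either world alone needs at most one change, while optimality in both needs $\Omega(\log T)$. Our lower bound also shows that the $\log^{3/2}T$ rate stated by Kong et al. is out of reach for their design at polynomially small failure probability.

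## 1 Introduction

In online learning with graph feedback, a learner repeatedly chooses among $K$ arms and tries to earn nearly as much as the best of them. A directed graph specifies which rewards each choice reveals (Mannor & Shamir, 2011). Without self-loops, a good arm may be visible only from bad ones, so observations have a price. On such weakly observable graphs, the optimal regret scales as $\log T/\Delta^2$ for stochastic rewards (Wu et al., 2015) and as $T^{2/3}$ for adversarial rewards (Alon et al., 2015).

In either environment alone, the paid observations are easy to organize. Against an adversary, the learner can draw all its observation times before the game. With stochastic rewards, it can observe until the best arm is identified and then stop. The first strategy never changes its schedule, and the second changes it once.

Kong et al. (2022) initiated the best-of-both-worlds (BoBW) problem for general graphs with an algorithm of similar simplicity. It eliminates arms, re-samples at a predetermined rate, and switches permanently to Exp3.G if a test fails. Sharper bounds have since been obtained by algorithms whose exploration responds to the data throughout the game (Ito et al., 2022; Dann et al., 2023; Tsuchiya & Ito, 2024). This leaves open how far the original design can be pushed. Is continual adjustment necessary, or would a few well-chosen changes suffice?

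We answer this question for every budget of changes, which we call *revisions*. Table 1 summarizes the result. Two revisions suffice for polylogarithmic regret, and a third brings it within $\log\log T$ of the optimum. Removing that last factor takes $\Theta(\log T)$ revisions. The lower bounds allow randomized schedules, arbitrary tests and unrestricted exploitation. They require robustness only in expectation and only against an oblivious adversary.

| | Revisions | Regret (stochastic) | Regret (adversarial) |
|---|---|---|---|
| Kong et al. (2022), as stated | at most $K-1$, then a switch | $O((\log T/\Delta^2)^{3/2})$ | $\tilde O(T^{2/3})$ |
| Ito et al. (2022) | not limited | $O(\log^2T/\Delta^2)$ | $\tilde O(T^{2/3})$ |
| Dann et al. (2023); Tsuchiya & Ito (2024) | not limited | $O(\log T/\Delta^2)$ | $O(T^{2/3})$ |
| This work | $0$ | $\Theta(T^{2/3})/\Delta^2$ | $O(T^{2/3})$ |
| This work | $1$ | $\Theta(T^{1/3})/\Delta^2$ | $O(T^{2/3})$ |
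| This work | $2$ | $\Theta(\log^2T)/\Delta^2$ | $O(T^{2/3})$ |
| This work | $m\ge3$ | $\Theta\big(\log T\log(2+\frac{\log T}{m})\big)/\Delta^2$ | $O(T^{2/3})$ |

*Table 1. Bounds on a fixed weakly observable graph. Each $\Theta(\cdot)$ is the best coefficient valid for all gaps. The first row is discussed in Section 5.1.*

## 2 Related Work

Bubeck & Slivkins (2012) introduced the BoBW problem for bandits, together with the pattern of identifying, monitoring and switching. Their stochastic regret has order $\log^2T$. Auer & Chiang (2016) showed that this exponent is necessary for adversarial guarantees with polynomially small failure probability, and for expected regret against adaptive adversaries. For pseudo-regret they obtained $O(\log T)$, as did Zimmert & Seldin (2021) by a different method. For weakly observable graphs, the bounds of Dann et al. (2023) and Tsuchiya & Ito (2024) have order $\log K\log T/\Delta^2$ times a domination number. Our lower bounds concern this weaker notion of robustness, under which logarithmic regret is attainable.

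Limited adaptivity has been studied for batched stochastic bandits (Perchet et al., 2016; Gao et al., 2019). BoBW learning with switching costs (Amir et al., 2022) charges for changes of arm, including those planned in advance. The separation of observation from exploitation comes from label-efficient prediction (Cesa-Bianchi et al., 2005) and exploration-separated mechanisms (Babaioff et al., 2009). We know of no earlier lower bound on the number of revisions a BoBW learner needs.

Several of our tools are borrowed. Test stages that double or halve in length are due to Auer & Chiang (2016). We also follow them in changing one arm inside one of many geometric windows. The exchange between false alarms and sample size is classical in change detection (Lorden, 1971). The hard pair of arms is from Alon et al. (2015), and the pigeonhole argument in Section 6.6 follows Gao et al. (2019). We use Prod (Cesa-Bianchi et al., 2007) in its form with a favored benchmark (Even-Dar et al., 2008; Sani et al., 2014).

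## 3 Setting

Let $G=(V,E)$ be a known directed graph on $K\ge2$ arms, and let the horizon $T$ be known. In round $t$ the learner plays $I_t$, earns $r_t(I_t)$, and is shown $r_t(i)$ for $i\in N^{\rm out}(I_t)$, where $r_t\in[0,1]^K$. We assume $N^{\rm in}(i)\neq\emptyset$ for all $i$. Fix a set $D$ whose out-neighborhoods cover $V$, and put $d=|D|$. The graph is *weakly observable* if there are arms $u\ne v$ with $u,v\notin N^{\rm in}(u)$. Logarithms are natural.

In the stochastic setting, the vectors $r_t$ are i.i.d. with mean $\mu$ and a unique best arm $i^*$. Write $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta=\min_{i\ne i^*}\Delta_i$ and $\bar\Delta_i=\max\{\Delta_i,\Delta\}$. The regret is $\mathrm{Reg}=\mathbb E\sum_t\Delta_{I_t}$. Up to normalization, the instance constant of Wu et al. (2015) is

$$C(\mu)=\min\Big\{\sum_jc_j\Delta_j:\ c\ge0,\ \sum_{j\in N^{\rm in}(i)}c_j\ge\bar\Delta_i^{-2}\ \text{ for all }i\Big\}\le\frac d{\Delta^2}.$$

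In the adversarial setting, the rewards are fixed before the game. A learner is *$R$-robust* if $\mathbb E\sum_t(r_t(i)-r_t(I_t))\le R$ for every reward sequence and every arm $i$. If the reward vectors are independent with means $\mu^{(1)},\mu^{(2)},\dots$, such a learner satisfies

$$\mathbb E\sum_{s\le t}\big(\mu^{(s)}_i-\mu^{(s)}_{I_s}\big)\le R\qquad\text{for all }i\in V,\ t\le T.\tag{1}$$

To see this, set all rewards after round $t$ to zero and average over the rest.

A *schedule* labels each remaining round with an arm or with the word "free". The learner has a random seed and chooses its first schedule before round 1.

- In a round labeled $j$, called a *sampling round*, it plays $j$ and records the feedback. The round is an *observation* of each $i\in N^{\rm out}(j)$.
- In a free round, it plays any arm, depending on its seed and everything recorded so far. It records nothing.
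- At the end of any round, it may replace the schedule by any other. This is a *revision*.

Every algorithm can be written in this form with at most $T$ revisions. The count measures how often data changes the plan for collecting data.

## 4 Algorithm

We first fix some notation. A *cycle* samples each arm of $D$ once, and empirical means use one observation of each arm per cycle. Sampling *at rate $q$* means that each round independently receives each label $j\in D$ with probability $q$, and is otherwise free. Put

$$H=(d\log(2K))^{1/3}T^{2/3}.$$

To *fall back* means to sample at rate $H/(dT)$ for the rest of the game and run exponential weights in the free rounds. This needs no further revision and adds at most $3H$ to the regret (Lemma 6.7).

When labels are drawn independently, let $q_t(i)$ be the probability that round $t$ observes $i$. For a candidate arm $a$, define

$$\hat r_t(i)=\frac{r_t(i)\,\mathbf 1\{t\text{ observes }i\}}{q_t(i)},\qquad Y_t(i)=\hat r_t(a)-\hat r_t(i).$$

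Then $Y_t(i)$ is unbiased for $r_t(a)-r_t(i)$, and

$$q_t(a),\,q_t(i)\ge1/w\quad\Longrightarrow\quad|Y_t(i)|\le w,\quad\mathbb EY_t(i)^2\le2w.\tag{2}$$

Our algorithms never inspect future labels, so their analysis may reveal the labels one round at a time.

**Algorithm 1: BoBW with at most $m\ge2$ revisions**

Replace $m$ by $\min\{m,\lfloor\log T/10\rfloor\}$. Set $y=2+\log T/m$, $\lambda_{\rm lo}=36\log(Ky)$ and $\lambda_{\rm hi}=12\log T$.

1. **Identify.** Run cycles. After cycle $k$, let $a$ be the empirical best arm and $\hat\Delta_i$ the empirical gaps. Go to Step 2 once $\hat\Delta_i\ge4\sqrt{2\log T/k}$ for all $i\ne a$. If this has not happened within $\lfloor H\rfloor$ rounds, fall back.
2. **Allocate.** Set $g_i=\hat\Delta_i/8$ for $i\ne a$, and $g_a=g=\min_{i\ne a}g_i$.
   - (a) If $g\ge T^{-1/6}$, choose $c\in[0,g^{-2}]^K$ to minimize $\sum_{j\ne a}c_jg_j$ subject to $\sum_{j\in N^{\rm in}(i)}c_j\ge g_i^{-2}$ for all $i$.
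   - (b) Otherwise, reset every $g_i$ to $g$ and put $c_j=g^{-2}\mathbf 1\{j\in D\}$.

   Let $b_0$ be the largest power of two not exceeding $H/\max_ig_i$. Set $b=b_0$ and $f=0$.
3. **Monitor.** Repeat the following stage. Its *intensity* is $\lambda=\lambda_{\rm lo}$ if $f<m-2$, and $\lambda=\lambda_{\rm hi}$ otherwise.
   - (a) If the sum of $\lambda\|c\|_1$ over the stages so far, including this one, exceeds $H$, fall back.
   - (b) For up to $b$ rounds, independently label each round $j$ with probability $\lambda c_j/b$. Play $a$ in free rounds. Let $S_s(i)$ be the sum of $Y_t(i)$ over the first $s$ rounds of the stage.
   - (c) The stage *fails* and ends as soon as $S_s(i)<3g_is-g_ib/2$ for some $i\ne a$. Then halve $b$ and increase $f$ by one. If $f=m-1$, fall back.
   - (d) If all $b$ rounds pass without failure, double $b$.

Each monitoring schedule already lists stages of lengths $b,2b,4b,\dots$, so a successful stage needs no revision. Low intensity is cheap but produces false alarms, each of which uses a revision. When only one revision remains, the algorithm raises the intensity so that a further false alarm is very unlikely.

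## 5 Theoretical Guarantees and Discussions

For a constant $A$, define

$$F_m(T)=\inf_{\text{learners}}\ \sup_{\text{stochastic instances}}\Delta^2\,\mathrm{Reg}.$$

The infimum is over $AT^{2/3}$-robust learners that never make more than $m$ revisions.

**Theorem 5.1 (Main).** *Let $G$ be weakly observable, and let $A$ be sufficiently large in terms of $G$. For all sufficiently large $T$ and all $m\ge0$,*

$$F_m(T)=\begin{cases}\Theta(T^{2/3}),&m=0,\\ \Theta(T^{1/3}),&m=1,\\ \Theta(\log^2T),&m=2,\\ \Theta\big(\log T\cdot\log(2+\frac{\log T}m)\big),&m\ge3.\end{cases}$$

*The constants and the threshold on $T$ depend only on $G$ and $A$.*

The next two theorems hold on every observable graph, and their constants are universal.

**Theorem 5.2.** *Let $\Lambda_2=\log T$, and let $\Lambda_m=\log(K(2+\log T/m))$ for $m\ge3$. If $T$ is sufficiently large in terms of $K$, Algorithm 1 makes at most $m$ revisions, is $7H$-robust, and has $\mathrm{Reg}=O(d\Lambda_m\log T/\Delta^2)$. If moreover $\Delta\ge12T^{-1/6}$, then*

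$$\mathrm{Reg}=O\big(C(\mu)\Lambda_m\log T+d\log T/\Delta^2\big).$$

**Theorem 5.3.** *Let $T$ be sufficiently large. Consider independent Bernoulli arms with $\mu\in[1/4,3/4]^K$ and $\Delta\ge T^{-0.05}$. Suppose that a $T^{3/4}$-robust learner makes, on this instance, an expected number $\bar m$ of revisions after round $T^{0.85}$. Then*

$$\mathrm{Reg}=\Omega\Big(C(\mu)\log T\cdot\min\Big\{\log T,\ \log\Big(2+\frac{\log T}{\bar m}\Big)\Big\}\Big).$$

It matters that a test may trigger a revision at any time. Call revisions *announced* if each schedule is issued together with the round at which it will be replaced, as in batched bandits with an adaptive grid.

**Theorem 5.4.** *Fix $m\ge1$, and let $G$ and $A$ be as in Theorem 5.1. There is an instance with $\Delta=1/8$ on which every $AT^{2/3}$-robust learner with at most $m$ announced revisions has $\mathrm{Reg}=\Omega(T^{2/(3m+3)})$. Some such learner has $\mathrm{Reg}=O(T^{2/(3m+3)}\log^3T)$ on every fixed instance as $T\to\infty$.*

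### 5.1 Discussions

Fix a Bernoulli instance as in Theorem 5.3 with $C(\mu)>0$, and let $3\le m=o(\log T)$. Theorems 5.2 and 5.3 then determine the optimal regret for large $T$, up to universal constants, as

$$C(\mu)\,\log T\,\log(\log T/m).$$

At the other end, regret $B\cdot C(\mu)\log T$ with constant $B$ requires $e^{-O(B)}\log T$ revisions in expectation, even though the rewards are i.i.d. This applies to ordinary bandits as well. Recurring false alarms, such as those in the algorithm of Auer & Chiang (2016), are therefore unavoidable.

The algorithm of Kong et al. (2022) fits our model with no free rounds. Between eliminations its action distribution depends only on time, so its actions can be drawn in advance. Their analysis asserts that, with probability $1-\delta$, all eliminations occur within $\mathrm{polylog}(T/\delta)$ rounds and Exp3.G is never started. With $\delta$ a sufficiently small inverse power of $T$, their claims would give $\bar m\le1/T$, robustness $\tilde O(T^{2/3})$, and stochastic regret $O(\log^{3/2}T)$.

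By Theorem 5.3, the first two properties force regret $\Omega(\log^2T)$. No choice of rates or tests can deliver all three. The problematic step is in their Lemma 6.3, which compares the confidence radii at all later times with a fixed gap. Once the dominating arms have been deactivated, those radii grow without bound because $\gamma_t\to0$. None of our proofs uses their bounds.

The case $m=1$ has a different explanation. A learner whose candidate has built a large lead can afford large regret against the other arms afterwards. It can therefore spend its only revision on a sparse final schedule. Balancing the cost of waiting for this lead against the cost of the final schedule places the revision near round $T^{5/6}$.

## 6 Proofs of Theorems 5.1–5.4

Throughout, $T$ is sufficiently large. We begin with three properties of Algorithm 1. Its initial truncation of $m$ changes $\Lambda_m$ by at most a constant factor.

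**Lemma 6.1.** *In every run, there are at most $m$ revisions, the label probabilities sum to at most one, and at most $M=\lfloor2\log T\rfloor$ stages reach Step 3(a).*

*Proof.* Leaving Step 1 uses one revision, and each of the at most $m-1$ failures uses one. Step 3(a) is reached only when $f\le m-2$, so a revision remains for it.

Always $b\ge b_02^{-m}$, and $2^m\le T^{0.07}\le b_0$, so $b$ is an integer. Step 1 ends with $k\le H$, which gives $g\ge H^{-1/2}$. Hence $\max_ig_i/g^2\le\sqrt H$ in both cases of Step 2. It follows that

$$\frac{\lambda\|c\|_1}{b}\le\frac{2K\lambda T^{0.07}}{\sqrt H}\le1.$$

The $k$th successful stage has length at least $b_02^{k-1-m}\ge2^{k-1}$. There are thus at most $\log_2T+1$ successful stages and at most $m$ others. ∎

### 6.1 Regret Analysis in the Stochastic Setting

By Hoeffding's inequality, with probability at least $1-1/T$, all empirical means are accurate to $\sqrt{2\log T/k}$ after every cycle $k$ of Step 1. The complement contributes at most 1 to the regret. We condition on an outcome of Step 1 in this event.

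**Bound the cost of identification.** The stopping condition holds once $k\ge72\log T/\Delta^2$. Step 1 therefore costs $O(d\log T/\Delta^2)$. If it falls back, then $H$ is of at most this order and we are done.

Otherwise $a=i^*$, and before any reset we have $4g_i\le\bar\Delta_i\le12g_i$ for all $i$. In case 2(a), multiply an optimizer for $C(\mu)$ by 144 and truncate its entries at $g^{-2}$. The result is feasible, so $\sum_jc_j\Delta_j\le432\,C(\mu)$. In case 2(b), $\sum_jc_j\Delta_j\le\|c\|_1\le144d/\Delta^2$. Case 2(a) applies whenever $\Delta\ge12T^{-1/6}$.

**Bound the number of failures.** Within a stage, (2) holds for $i\neq a$ with $w=bg_i^2/\lambda$, and $\mathbb EY_t(i)\ge4g_i$. Apply Lemma 6.6 with $z=g_ib/2$ and take a union bound. Given the past, the stage fails with probability at most $Ke^{-\lambda/4}$.

In particular, some high-intensity stage fails with probability at most $MKT^{-3}\le1/T$. A low-intensity stage fails with probability at most $y^{-9}$. For $m\ge3$, reaching high intensity takes $k=m-2\ge m/3$ such failures. This has probability at most

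$$\binom Mk y^{-9k}\le(6e\,y^{-8})^k\le y^{-3k}\le y^{-m}\le\frac1{\log T}.$$

Here we used $y\ge2$ and Bernoulli's inequality.

**Bound the cost of monitoring.** Let $\Sigma$ be the sum of the intensities of all stages that reach Step 3(a). For $m\ge3$ we have $\mathbb E\Sigma\le M\lambda_{\rm lo}+M\lambda_{\rm hi}/\log T$, and for $m=2$ we have $\Sigma\le M\lambda_{\rm hi}$. In both cases $\mathbb E\Sigma=O(\Lambda_m\log T)$. Free rounds cost nothing, and sampling rounds cost at most $\mathbb E\Sigma\cdot\sum_jc_j\Delta_j$.

It remains to account for falling back in Step 3(a). In case 2(a) this never happens, since $\Sigma\|c\|_1\le24KT^{1/3}\log^2T<H$. In case 2(b), Markov's inequality bounds its probability by $\|c\|_1\mathbb E\Sigma/H$, and it costs at most $3H$. Adding these terms proves both stochastic bounds in Theorem 5.2.

### 6.2 Regret Analysis in the Adversarial Setting

Step 1 costs at most $H$. Condition on its outcome. For $i\ne a$, let $Z(i)$ be $2g_ib_0$ plus the sum of $Y_t(i)$ over all monitoring rounds so far. We claim that $Z(i)\ge2g_ib$ at the start of every stage, and that $Z(i)\ge0$ always.

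The claim holds initially. Before the last round of a stage, $S_s(i)\ge-g_ib/2$. One round changes this sum by at most $bg_i^2/\lambda\le g_ib/2$. Thus $Z(i)\ge g_ib$ throughout the stage, which is what the claim requires if $b$ is then halved. After a successful stage, $S_b(i)\ge\frac52g_ib$, so $Z(i)\ge4g_ib$. This is what the claim requires when $b$ is doubled.

Monitoring ends at a bounded stopping time. By unbiasedness and optional stopping,

$$\mathbb E\sum_{t\text{ in Step 3}}\big(r_t(i)-r_t(a)\big)=-\mathbb E\sum_{t\text{ in Step 3}}Y_t(i)\le2g_ib_0\le2H.$$

For $i=a$ the left side is zero. The learner deviates from $a$ only in sampling rounds, whose expected number is at most $H$ by Step 3(a). Falling back adds at most $3H$. The total is $7H$, which completes the proof of Theorem 5.2. ∎

### 6.3 An Upper Bound with One Revision

Constants in this subsection may depend on $K$. The first schedule begins with $\lceil T^{1/3}\rceil$ cycles. In the $s$th round after them, it samples at rate

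$$T^{-1/2}\min\{1,(T^{5/6}/s)^2\}.$$

It contains $O(T^{1/3})$ sampling rounds in expectation.

After the cycles, let $a$ be the empirical best arm, $g=\frac18\min_{i\ne a}\hat\Delta_i$, and $x=gT^{1/6}\le T^{1/6}$. If $x<2$, fall back. Otherwise, monitor for $s_1=\lfloor T^{5/6}x^{1/4}\rfloor\le T^{7/8}$ rounds, playing $a$ in the free ones. Let $S_s(i)$ be the running sum of $Y_t(i)$, and fall back as soon as $S_s(i)<3gs-T^{2/3}$ for some $i\ne a$. During these rounds, (2) holds with $w=\sqrt{xT}\le T^{2/3}$.

If monitoring ends without a fallback, use the revision to run Prod with benchmark $a$ (Lemma 6.8) and parameters

$$q=T^{-1/3}x^{-2},\qquad\eta=T^{-2/3}x^{-1},\qquad\varepsilon=x^{-3}.$$

These satisfy $\eta\le q/2$. By Lemma 6.8 and (2), the expected regret of this last phase is $O(T^{2/3}/x^2)$ against $a$. Against any other arm it is at most

$$(2x+3x\log x)T^{2/3}+O(T^{2/3})\le x^{5/4}T^{2/3}+O(T^{2/3}).$$

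**Bound the adversarial regret.** Condition on the cycles, fix $i\ne a$, and let $S$ be the final value of $S_s(i)$. By optional stopping, monitoring costs at most $-\mathbb ES+O(T^{1/3})$ against $i$. If it ends in a fallback, then $S\ge-2T^{2/3}$. Otherwise $S\ge3gs_1-T^{2/3}\ge x^{5/4}T^{2/3}$. In both cases, the conditional regret after the revision is at most $S+O(T^{2/3})$.

The terms in $S$ cancel, leaving $O(T^{2/3})$. The same bound is immediate against $a$, and when $x<2$.

**Bound the stochastic regret.** Put $x_0=\Delta T^{1/6}$. The target is $O(T^{1/3}/\Delta^2)=O(T^{2/3}/x_0^2)$. If $x_0<32$, robustness suffices.

Otherwise, with probability at least $1-2Ke^{-x_0^2/8}$, all empirical means are accurate to $\Delta/4$. Then $a=i^*$ and $\Delta/16\le g\le\Delta/4$, so $x\ge x_0/16\ge2$. By Lemma 6.6, a fallback has conditional probability at most $Ke^{-\sqrt x/2}$. When the estimates are inaccurate, we use the adversarial bound, which holds conditionally on the cycles. Altogether,

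$$\mathrm{Reg}\le O(T^{1/3})+O(T^{2/3})\big(e^{-x_0^2/8}+e^{-\sqrt{x_0}/8}+x_0^{-2}\big)=O(T^{1/3}/\Delta^2).$$

### 6.4 Proof of Theorem 5.3

Let $\mathcal F_t$ be generated by the seed and the feedback recorded through round $t$. Given an arm $i$, an interval $(s,t]$ and a number $n\ge0$, let $\zeta$ be the last round in $[s,t]$ such that $(s,\zeta]$ contains at most $n$ observations of $i$. This is a stopping time, because the label of the next round is always known. We call an $\mathcal F_\zeta$-measurable quantity *$n$-decided*.

Put $s_k=257^k\lceil T^{0.85}\rceil$. The intervals $(s_k,s_{k+1}]$ with $k\ge0$ and $s_{k+1}\le T^{0.95}$ are the *windows*. Their number $J$ is at least $\log T/60$.

**Lemma 6.2.** *Under the assumptions of Theorem 5.3, fix a window $(s,t]$. Let $U$ be the event that a revision occurs at the end of one of the rounds $s+1,\dots,t-1$.*

1. *The expected regret in the window is at least $e^{-12}C(\mu)$.*
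2. *Let $0<L\le\log T/6000$, and let $B\in\mathcal F_s$ have $\mathbb P(B)\ge3/8$. If $\mathbb P(B\cap U)<2^{-8}e^{-72L}$, the expected regret in the window is at least $LC(\mu)/16$.*

*Proof.* Fix an arm $i$. Define $\mathbb P'$ by changing its mean inside the window only. Raise it by $\frac54\bar\Delta_i$ if $i\ne i^*$, and lower it by this amount if $i=i^*$. The new mean lies in $[1/8,7/8]$, and Lemma 6.5 applies with $\kappa\le9\bar\Delta_i^2$. Put $n=L/\bar\Delta_i^2$, and let $Q$ count the observations of $i$ in the window. We first show that

$$\mathbb P'(Q\le n)\le1/8.\tag{3}$$

Let $X$ be the fraction of the window in which $i^*$ is played. Under $\mathbb P'$, some arm is best in the window and beats $i^*$ there by $\bar\Delta_i/4$. Before the window it trails by $\bar\Delta_i$. Applying (1) to this arm, with $R=T^{3/4}\le\bar\Delta_is$ and $t-s=256s$, gives

$$64\bar\Delta_is\,\mathbb E'X\le R+\bar\Delta_is\le2\bar\Delta_is.$$

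Thus $\mathbb P'(X\ge1/2)\le1/16$. Under $\mathbb P$, applying (1) to $i^*$ gives

$$\mathbb P(X<1/2)\le R/(128\Delta s)\le T^{-0.05}.$$

The event $\{X<1/2,\ Q\le n\}$ is $n$-decided. If its $\mathbb P'$-probability exceeded $1/16$, Lemma 6.5 would make its $\mathbb P$-probability at least $2^{-16}e^{-144L}\ge2^{-16}T^{-0.024}$. This contradicts the last display and proves (3).

For part 1, take $L=1$. The event $\{Q>n\}$ is $n$-decided, so (3) and Lemma 6.5 give $\mathbb P(Q>n)\ge e^{-12}$. Hence $\mathbb EQ\ge e^{-12}/\bar\Delta_i^2$.

For part 2, let $N$ be the number of observations of $i$ that the schedule in force at the start of round $s+1$ places in the window. Then $N$ is $\mathcal F_s$-measurable, and $Q=N$ outside $U$. Put $B_0=B\cap\{N\le n\}$.

Suppose that $\mathbb P(B_0)\ge1/4$. The two environments agree on $\mathcal F_s$, so (3) gives $\mathbb P'(B_0\cap U)\ge1/8$. On this event, the first revision in the window comes after at most $n$ observations of $i$. The event is therefore $n$-decided. Lemma 6.5 yields $\mathbb P(B_0\cap U)\ge2^{-8}e^{-72L}$, contrary to the hypothesis.

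It follows that $\mathbb P(B\cap\{N>n\})\ge1/8$. Removing $U$ leaves probability at least $1/16$, so $\mathbb EQ\ge L/(16\bar\Delta_i^2)$.

Each of the two bounds on $\mathbb EQ$ holds for every $i$. The vector of expected plays in the window, multiplied by $e^{12}$ or by $16/L$ respectively, is thus feasible for the program defining $C(\mu)$. ∎

At least half of the windows have $\mathbb P(U)\le2\bar m/J$. Set

$$L=\min\Big\{\frac{\log T}{6000},\ \frac1{72}\log\frac{J}{2^{10}\bar m}\Big\},$$

where the second entry is infinite if $\bar m=0$. If $L>0$, part 2 applies to these windows with $B$ the whole space. Together with part 1, this gives

$$\mathrm{Reg}\ge\tfrac12J\,C(\mu)\max\{e^{-12},L/16\}.$$

Since $J\ge\log T/60$, Theorem 5.3 follows. ∎

### 6.5 Proof of Theorem 5.1

The upper bounds follow from Lemma 6.7 for $m=0$, Section 6.3 for $m=1$, and Theorem 5.2 for $m\ge2$.

For the lower bounds, take $u\ne v$ with $u,v\notin N^{\rm in}(u)$. For $\Delta\le1/8$, let $\mathbb P_\Delta$ have independent Bernoulli arms with $\mu_v=1/2$, $\mu_u=1/2-\Delta$, and all other means $1/4$. Write $\mathrm{Reg}_\Delta$ for the regret. Each observation of $u$ costs $1/4$, so $C(\mu)\ge1/(4\Delta^2)$.

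The next two lemmas concern an $R$-robust learner. The first shows that a learner with small stochastic regret rarely loses its ability to revise early. The second shows that, on one of two instances, it must nevertheless use a revision early.

**Lemma 6.3.** *Let $0\le s\le t/2$ and $t\le T$. Let $B\in\mathcal F_s$ be an event on which the schedule in force at round $s+1$ is kept through round $t$, whatever is observed. Then, for every $n\ge1$,*

$$\mathbb P_\Delta(B)\le\frac{32\sqrt n\,(2R+\Delta s)}t+\frac{4\,\mathrm{Reg}_\Delta}n.$$

*Proof.* Let $B_0\subseteq B$ be the event that this schedule contains at most $n$ observations of $u$ in $(s,t]$. On $B\setminus B_0$ the learner pays at least $n/4$, which gives the second term.

Put $\epsilon=1/(8\sqrt n)$. Define $\mathbb P_\pm$ by changing the mean of $u$ to $1/2\pm\epsilon$ in $(s,t]$. Let $X$ be the fraction of these rounds in which $u$ is played. Applying (1) to $u$ and to $v$ gives

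$$\epsilon(t-s)\,\mathbb E_+[1-X]\le R+\Delta s,\qquad\epsilon(t-s)\,\mathbb E_-X\le R.$$

The variable $X\mathbf 1_{B_0}$ is $n$-decided. By Lemma 6.5 with $\kappa\le18\epsilon^2$, on $B_0$ we have

$$\mathbb E_+[1-X\mid\mathcal F_s]+\mathbb E_-[X\mid\mathcal F_s]\ge1-3\epsilon\sqrt n\ge1/2.$$

All three environments agree on $\mathcal F_s$. Hence $\epsilon t\,\mathbb P_\Delta(B_0)/4\le2R+\Delta s$. ∎

**Lemma 6.4.** *Let $n\ge1$, $\Delta'=1/(100\sqrt n)$ and $s\le T$. Suppose that $\Delta's\ge100R$ and $\mathrm{Reg}_{1/8}\le n/40$. Then, for some $\Delta\in\{1/8,\Delta'\}$, a revision occurs before round $s$ with $\mathbb P_\Delta$-probability at least $3/8$.*

*Proof.* Let $N$ count the observations of $u$ that the first schedule places in $(0,s]$. Its law does not depend on the environment.

Suppose that $\mathbb P(N>n)\ge1/2$. Under $\mathbb P_{1/8}$, the probability that $N>n$ and no revision occurs before round $s$ is at most $4\,\mathrm{Reg}_{1/8}/n\le0.1$. A revision thus has probability at least $0.4$.

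Otherwise, take $\Delta=\Delta'$. Let $W$ be the event that $N\le n$ and no revision occurs before round $s$. Let $X$ be the fraction of $(0,s]$ in which $u$ is played, and let $\mathbb P'$ give $u$ the mean $1/2+\Delta$. By (1), both $\mathbb E_\Delta X$ and $\mathbb E'[1-X]$ are at most $0.01$.

The variable $(1-X)\mathbf 1_W$ is $n$-decided. By Lemma 6.5, its two expectations differ by at most $3\Delta\sqrt n=0.03$. Hence $\mathbb P_\Delta(W)\le0.05$, and a revision has probability at least $0.45$. ∎

Now put $R=AT^{2/3}$. Let $F\ge1$ satisfy $\Delta^2\,\mathrm{Reg}_\Delta\le F$ for all $\Delta\le1/8$.

**No revision.** Apply Lemma 6.3 with $\Delta=1/8$, $s=0$, $t=T$, $B$ the whole space, and $n=(T/(128R))^2$. It gives $\mathrm{Reg}_{1/8}\ge n/8=\Omega(T^{2/3})$.

**One revision.** We may assume $F\le T^{1/3}/2560$. Lemma 6.4 then applies with $n=T^{1/3}$ and $s=\lceil10^4AT^{5/6}\rceil$. For the resulting $\Delta$, the only revision is used before round $s$ with probability at least $3/8$. Also $2R\le\Delta s$. Lemma 6.3, with $t=T$ and $n=32F/\Delta^2$, gives

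$$\frac38\le\frac{64\sqrt{32F}\,s}T+\frac18.$$

Therefore $F=\Omega((T/s)^2)=\Omega(T^{1/3})$.

**Two revisions.** We may assume $F\le\log^2T$. Apply Lemma 6.4 with $n=\log^3T$ and $s=s_0$. It gives a gap $\Delta\ge(\log T)^{-3/2}/100$ for which the event $B$ of a revision before round $s_0$ has probability at least $3/8$.

Next apply Lemma 6.3 with $s=\lfloor T^{0.95}\rfloor$, $t=T$ and $n=T^{0.04}$. The probability that both revisions have been used by round $T^{0.95}$ is at most

$$32\,T^{-0.03}+4\cdot10^4\,T^{-0.04}\log^5T\le T^{-0.02}.$$

With $L=\log T/6000$, every window therefore satisfies $\mathbb P_\Delta(B\cap U)\le T^{-0.02}<2^{-8}e^{-72L}$. Lemma 6.2 gives $\Delta^2\,\mathrm{Reg}_\Delta\ge JL/64=\Omega(\log^2T)$.

**Three or more revisions.** Apply Theorem 5.3 to $\mathbb P_{1/8}$, using $\bar m\le m$. ∎

### 6.6 Proof of Theorem 5.4

Put $\rho=T^{1/(3m+3)}$ and $t_k=\lfloor T^{2/3}\rho^k\rfloor$ for $0\le k\le m+1$. Constants may depend on $m$, $G$ and $A$.

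**Lower bound.** For $0\le k\le m$, let $B_k$ be the event that the schedule in force at round $t_k+1$ is announced to last through round $t_{k+1}$. Then $B_k\in\mathcal F_{t_k}$. There are at most $m$ revisions, so some $B_k$ occurs in every run. Hence $\mathbb P_{1/8}(B_k)\ge1/(m+1)$ for some $k$. Lemma 6.3 gives

$$\frac1{m+1}\le O\Big(\frac{\sqrt n}\rho\Big)+\frac{4\,\mathrm{Reg}_{1/8}}n.$$

Taking $n$ to be a small constant times $\rho^2$ yields $\mathrm{Reg}_{1/8}=\Omega(\rho^2)$.

**Upper bound.** Write $\ell=\log T$. The first schedule consists of $\lceil\ell^2\rceil$ cycles, which select an empirical best arm $a$, followed by batch 0. For $0\le k\le m$, batch $k$ ends at round $t_{k+1}$. It runs a fresh copy of Prod with benchmark $a$ and

$$q_k=\rho^2\ell^3/t_{k+1},\qquad\eta_k=\ell^2/t_k,\qquad\varepsilon=1/T.$$

These satisfy $\eta_k\le q_k/2$. Let $\hat R_k(i)$ be the estimated regret of batch $k$, as defined in Lemma 6.8, and put $z_k=10dt_k/\ell$. At round $t_k$, for $1\le k\le m$, the learner starts batch $k$ if $\sum_{k'<k}\hat R_{k'}(i)\le-z_k$ for all $i\ne a$. Otherwise it falls back.

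By Chernoff's bound, with probability at least $1-T^{-3}$, every batch $k$ that is run has at most $2dq_kt_{k+1}$ sampling rounds. Lemma 6.8 and $t_{k+1}\le2\rho t_k$ then give

$$\hat R_k(i)\le1+\frac{t_k}\ell+\frac{2d\eta_kt_{k+1}}{q_k}\le z_k.$$

Also $\hat R_k(a)\le1$ always. On this event, the total estimated regret at the end of the last batch is at most $z_0$ against every arm. Off the event it is at most $T^2$. By optional stopping, the adversarial regret is at most

$$z_0+1+(m+1)d\rho^2\ell^3+O(\ell^2)+3H=O(H).$$

On a fixed stochastic instance, $a=i^*$ except with probability $O(1/T)$. Batch $k-1$ has at least $t_k/2$ rounds. Apply Lemma 6.6 to it with $g=\Delta/4$, $w=1/q_{k-1}$ and $z=gt_k$. Except with probability $O(1/T)$, the sum of $Y_t(i)$ over the batch is at least $gt_k/2$ for all $i\ne a$. Then $\hat R_{k-1}(i)\le1-gt_k/2\le-z_k$.

The learner therefore falls back with probability $O(1/T)$. Since $\hat R_k(a)\le1$, its regret is $O(\rho^2\ell^3)$. ∎

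### 6.7 Technical Lemmas

The following facts are standard. We include short proofs in the forms used above.

**Lemma 6.5.** *Let $\mathbb P$ and $\mathbb P'$ have independent Bernoulli rewards. Suppose that, through round $t$, they differ only in the mean of arm $i$ on $(s,t]$, which is $p$ and $p'$ respectively. Put $\kappa=(p-p')^2/(p(1-p))$. Every $n$-decided event $W$ and every $n$-decided $X\in[0,1]$ satisfy*

$$\mathbb P(W)\ge\exp\Big(-\frac{n\kappa+\log2}{\mathbb P'(W)}\Big),\qquad|\mathbb EX-\mathbb E'X|\le\sqrt{n\kappa/2}.$$

*The second bound also holds conditionally on $\mathcal F_s$.*

*Proof.* Each observation of $i$ in $(s,t]$ contributes at most $\kappa$ to the relative entropy of $\mathbb P'$ with respect to $\mathbb P$. By the chain rule, this entropy is at most $n\kappa$ on $\mathcal F_\zeta$, also conditionally on $\mathcal F_s$. The first bound follows from data processing and $\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2$. The second is Pinsker's inequality. ∎

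**Lemma 6.6.** *Let $Y_1,Y_2,\dots$ be independent with $\mathbb EY_s\ge4g$, $|Y_s|\le w$ and $\mathbb EY_s^2\le2w$, where $0<g\le1$. For $z>0$, their partial sums satisfy*

$$\mathbb P(\exists s:\ S_s<3gs-z)\le e^{-gz/(2w)}.$$

*Proof.* Put $\theta=g/(2w)$. Since $|\theta Y_s|\le1$, we have $\mathbb Ee^{-\theta Y_s}\le1-4g\theta+2w\theta^2\le e^{-3g\theta}$. Apply Ville's inequality to the supermartingale $e^{-\theta(S_s-3gs)}$. ∎

**Lemma 6.7.** *Falling back has expected regret at most $3H$ on the remaining rounds.*

*Proof.* Put $q=H/(dT)$ and $\eta=\sqrt{q\log(2K)/T}$. Run exponential weights with rate $\eta$ on the loss estimates $(1-r_t(i))\mathbf 1\{t\text{ observes }i\}/q_t(i)$. These are nonnegative and unbiased, with second moments at most $1/q$. The usual second-order bound, plus the cost of sampling, gives regret at most $\log K/\eta+\eta T/(2q)+dqT\le3H$. ∎

**Lemma 6.8 (Prod with benchmark $a$).** *Sample at rate $q$ and let $\eta\le q/2$. Give $a$ initial weight 1 and every other arm initial weight $\varepsilon$. After round $t$, multiply the weight of each arm $i$ by $1-\eta Y_t(i)$. In free rounds, draw from the normalized weights $p_t$. The estimated regrets $\hat R(i)=\sum_t(\hat r_t(i)-\langle p_t,\hat r_t\rangle)$ satisfy*

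$$\hat R(a)\le\frac{K\varepsilon}\eta,\qquad\hat R(i)\le\frac{K\varepsilon+\log(1/\varepsilon)}\eta+\eta\sum_tY_t(i)^2\quad(i\ne a).$$

*The expected regret against any arm $i$ is at most $\mathbb E\hat R(i)$ plus the expected number of sampling rounds.*

*Proof.* In round $t$ the total weight is multiplied by $1-\eta\langle p_t,Y_t\rangle$. Its final logarithm is therefore at most $K\varepsilon-\eta\hat R(a)$. This logarithm is nonnegative, because the weight of $a$ stays 1.

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the logarithm is also at least $\log\varepsilon-\eta\sum_tY_t(i)-\eta^2\sum_tY_t(i)^2$. Now use $\hat R(i)=\hat R(a)-\sum_tY_t(i)$. The last assertion follows from unbiasedness. ∎

## 7 Conclusion

We determined, on every weakly observable graph, the best stochastic regret compatible with $O(T^{2/3})$ adversarial regret and $m$ revisions of the exploration schedule. Identifying, monitoring and switching once gives exactly the order $\log^2T$. One further revision gives $\log T\log\log T$, and no larger constant budget improves that order. Logarithmic regret requires logarithmically many revisions, and that many suffice.

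Our algorithms use the horizon, and the corresponding trade-off for anytime learners remains open. So do the leading constants in Theorem 5.1 and the logarithmic factors in Theorem 5.4.
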